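# Sharp Dimension and Imbalance Thresholds for Linear SVM in Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For two Gaussian classes with a common covariance the Bayes rule is linear, yet the linear support vector machine (SVM) need not recover it. Jeon (2013) proved inconsistency in one dimension when the population SVM is constant, and conjectured inconsistency for all unequal priors. We prove this conjecture and determine how far it extends. For unequal priors, the excess error with $n$ observations in dimension $d$ is at least of order $n/(n+d)$, for every covariance and every tuning parameter. If the larger prior is at least $3.5128\ldots$ times the smaller, the excess error stays bounded away from zero in all dimensions. Both thresholds are sharp: for every smaller ratio, and whenever $d/n\to\infty$, there are Gaussian problems with a fixed positive Bayes risk on which the linear SVM is consistent. For $d=o(n)$ we also find the smallest attainable limiting error.

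**Keywords:** Class imbalance, consistency for classification, Gaussian linear discriminant analysis, high dimension, support vector machines.

## 1. Introduction

Let $Y\in\{-1,1\}$ be a class label with positive prior probabilities $\pi_1=\mathrm{pr}(Y=1)$ and $\pi_0=\mathrm{pr}(Y=-1)$. Let the input $X\in\mathbb R^d$ satisfy $X|\{Y=y\}\sim N(\mu_y,\Sigma)$, with $\Sigma$ positive definite and $\delta=\mu_{+1}-\mu_{-1}\ne0$. We measure separation and imbalance by
$$\theta=(\delta'\Sigma^{-1}\delta)^{1/2},\qquad \rho=\log(\pi_1/\pi_0).$$
Write $R(w,b)$ for the generalization error of the rule $\mathrm{sign}(w'x+b)$. The Bayes rule has this form, and its error $R_B>0$ depends only on $(\theta,\rho)$. The excess error is $\Delta(w,b)=R(w,b)-R_B$.

A rule is learned from independent realizations $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)$. It is consistent if its excess error tends to zero in probability. Throughout, $(\theta,\rho)$ is fixed, while the dimension $d=d_n$, the means and the covariance may change with $n$.

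The linear SVM (Cortes and Vapnik, 1995) minimizes
$$H_n(w,b)+\lambda\|w\|^2,\qquad H_n(w,b)=\frac1n\sum_{i=1}^n\{1-y_i(w'x_i+b)\}_+ .\tag{1.1}$$
Let $\mathcal S_n$ be the set of all solutions as $\lambda$ ranges over $(0,\infty)$. A lower bound on $\Delta$ over $\mathcal S_n$ applies to any way of choosing $\lambda$, including cross-validation and an oracle choice. We also use the larger set
$$\mathcal A_n=\{(w,b):H_n(w,b)\le H_n(tw,\tilde b)\text{ for all }t\in[0,1],\ \tilde b\in\mathbb R\}.$$
It contains every minimizer of $H_n(w,b)+J(w)$ whenever $J(tw)\le J(w)$ for $t\in[0,1]$. This covers $J=0$ and the lasso, elastic net and $\ell_0$ penalties.

Koo *et al.* (2008) studied the population linear SVM for Gaussian classes and showed that it gives the optimal boundary when the priors are equal. Lee and Wang (2015) compared the efficiency of the SVM with that of linear discriminant analysis. The closest work is Jeon (2013), who treated $d=1$. For $\rho\neq0$, Proposition 3 and Remark 1 there show that the population solution has slope zero if and only if
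$$\theta\le\theta_c=e^{|\rho|}\phi\{\Phi^{-1}(e^{-|\rho|})\},\tag{1.2}$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. This gives inconsistency under (1.2), and Jeon conjectured inconsistency for $\theta>\theta_c$ as well. For binary choice models of fixed dimension, Chang *et al.* (2026) gave conditions for consistency of the slope, and a symmetry condition that is sufficient for consistency of the intercept. High-dimensional analyses of the SVM include Nakayama *et al.* (2017), Kammoun and Alouini (2020) and Lyu *et al.* (2025).

To our knowledge, these results do not decide whether some tuning makes the linear SVM consistent when $\rho\ne0$ and $R_B>0$. We answer this question for all dimensions. We define an explicit set $\Omega$ and show that, for $\rho\ne0$, some sequence of models and tuning parameters gives consistency **if and only if**
$$d_n/n\to\infty\quad\text{and}\quad(\theta,\rho)\in\Omega .$$
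Moreover, $(\theta,\rho)\in\Omega$ for some $\theta$ if and only if $0<|\rho|<\rho_*$, where $\rho_*=1.2564\ldots$ is the positive root of
$$e^{\rho_*}=1+2\rho_*.\tag{1.3}$$
The critical prior ratio is thus $e^{\rho_*}=3.5128\ldots$. In particular Jeon's conjecture is true, it remains true for $d=O(n)$, and it fails at every faster rate of growth.

We use three ideas from the study of benign overfitting. Splitting the spectrum of $\Sigma$ into a leading part and a tail comes from Bartlett *et al.* (2020). Shamir (2022) showed that many weak features make the hard margin SVM act as a minimizer of the squared hinge loss. Zhou *et al.* (2022) described such changes of loss through Moreau envelopes. Here the effective loss is a Huberized hinge loss, and the main task is to decide when it can produce the Bayes boundary.

Section 2 contains the results and their proofs, and Section 3 discusses their scope.

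## 2. Consistency of Linear SVM

By exchanging the labels and translating the inputs, we may assume that $\rho\ge0$ and $\mu_y=y\delta/2$. Then
$$\tilde X=\Sigma^{-1/2}X=Y\theta\nu/2+Z,$$
where $\nu=\Sigma^{-1/2}\delta/\theta$ is a unit vector and $Z\sim N(0,I_d)$ is independent of $Y$. The log posterior odds are $\Lambda=\theta\nu'\tilde X+\rho$. The Bayes margin $T=Y\Lambda$ satisfies
$$T|\{Y=y\}\sim N(\theta^2/2+y\rho,\ \theta^2).$$
Sample values are written $\tilde x_i,z_i,\Lambda_i,T_i$. The matrices with rows $x_i'$, $\tilde x_i'$, $z_i'$ are $\mathbf X,\tilde{\mathbf X},\mathbf Z$. The letters $c,C$ denote positive constants that depend at most on $(\theta,\rho)$.

Given $(w,b)$, write $u=\Sigma^{1/2}w=\alpha\theta\nu+v$ with $v\perp\nu$, and $b=\alpha\rho+\beta$. Then
$$w'X+b=\alpha\Lambda+\beta+v'Z.\tag{2.1}$$
For $u\ne0$ we have $R(w,b)=\Psi(\theta\nu'u/\|u\|,\ b/\|u\|)$, where
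$$\Psi(t,s)=\pi_1\Phi(-t/2-s)+\pi_0\Phi(-t/2+s).$$
The constant rules correspond to $s=\pm\infty$.

**Lemma 1.** *If $\alpha>0$, then $\Delta\le C(\beta^2+\|v\|^2)/\alpha^2$. There is $c_0=c_0(\theta,\rho)>0$ such that $\Delta\le c_0$ implies $\alpha>0$ and $(\beta^2+\|v\|^2)/\alpha^2\le C\Delta$.*

**Proof:** For finite $s$,
$$\frac{\partial\Psi}{\partial t}<0,\qquad \frac{\partial\Psi}{\partial s}=\pi_0\phi(t/2-s)(1-e^{\rho-ts}).\tag{2.2}$$
Thus the continuous function $\Psi$ has the unique minimizer $(\theta,\rho/\theta)$ on the compact set $[-\theta,\theta]\times[-\infty,\infty]$. A small $\Delta$ forces $(t,s)$ to be near this point, and hence $\alpha>0$. Near the minimizer, (2.2) shows that $\Delta$ lies between two constant multiples of $(\theta-t)+(\theta s-\rho)^2$. With $x=\|v\|/(\alpha\theta)$,
$$t=\theta(1+x^2)^{-1/2},\qquad \theta s=(\rho+\beta/\alpha)(1+x^2)^{-1/2},$$
so this quantity is of the same order as $x^2+\beta^2/\alpha^2$. Away from the minimizer the upper bound follows from $\Delta\le1$. □

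We next introduce the population condition that governs consistency. For $0\le A<\infty$, let
$$\psi_{A,0}(t)=1\{t<A\},\qquad \psi_{A,L}(t)=\min\{(A-t)_+,L\}\quad(0<L\le\infty).$$
Up to scaling, these are the negative derivatives of the hinge loss ($L=0$), a Huberized hinge loss ($0<L<\infty$) and the squared hinge loss ($L=\infty$). Consider the condition
$$E\{Y\psi_{A,L}(T)\}=0,\qquad E\{T\psi_{A,L}(T)\}\ge0,\tag{2.3}$$
and define
$$\Omega=\{(\theta,\rho):\rho\ne0\text{ and (2.3) holds for some }A,L\in(0,\infty)\}.$$
This set is symmetric in $\rho$.

**Remark 1.** Both expectations in (2.3) are explicit. For $0<L<\infty$ we have $\psi_{A,L}(t)=(A-t)_+-(A-L-t)_+$. With $m=\theta^2/2+y\rho$, $a=(A-m)/\theta$ and $h(a)=a\Phi(a)+\phi(a)$,
$$E\{(A-T)_+|Y=y\}=\theta h(a),\qquad E\{T(A-T)_+|Y=y\}=m\theta h(a)-\theta^2\Phi(a).$$

**Proposition 1.** *Let $\rho>0$.*

*(a) If (2.3) holds for some $0\le A<\infty$ and $0\le L\le\infty$, then $0<A<L<\infty$, $\rho<\rho_*$ and $\theta<6$.*

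*(b) If $\rho<\rho_*$, then $(\theta,\rho)\in\Omega$ for all sufficiently small $\theta$.*

**Proof:** Let $g$ be the $N(\rho,\theta^2)$ density. The joint density of $(Y,\Lambda)$ at $(y,t)$ is $K_0e^{yt/2}g(t)$, with $K_0=(\pi_0\pi_1)^{1/2}e^{-\theta^2/8}$. Put $\psi=\psi_{A,L}$ and
$$D(t)=\psi(t)e^{t/2}-\psi(-t)e^{-t/2},\qquad \omega(t)=g(t)-g(-t),\qquad \chi(t)=t\coth(\rho t/\theta^2).$$
Since $D$ is odd, (2.3) reads
$$\int_{\mathbb R}Dg=\int_0^\infty D\omega=0,\qquad \int_{\mathbb R}tD(t)g(t)\,dt=\int_0^\infty D\chi\omega\ge0.\tag{2.4}$$

(a) *Step 1: restrictions on $A$ and $L$.* On $(0,\infty)$, $\omega$ is positive and $\chi$ is strictly increasing, with a finite limit $\chi(0)$ at zero. Also $D<0$ on $(A,\infty)$. Say that $D$ crosses once if $D\ge0$ on $(0,t_0)$ and $D\le0$ on $(t_0,\infty)$ for some $t_0\ge0$. In that case $\int_0^\infty D\{\chi-\chi(t_0)\}\omega<0$, which contradicts (2.4). This excludes $A=0$.

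For $A>0$, the sign of $D$ on $[0,A)$ is that of
$$\gamma(t)=t+\log\psi(t)-\log\psi(-t),\qquad\gamma(0)=0.$$
If $L\le A$, then $\psi(-t)$ is constant for $t\ge0$, so $\gamma$ is concave and $D$ crosses once. Hence $B=L-A>0$, and
$$\gamma(t)=t+\log(A-t)-\log\{A+\min(t,B)\}.$$
This function is concave on each side of $B$. Therefore $D$ crosses once if $B\ge A$, and also if $B<A$ and $\gamma(B)\ge0$. If $\gamma(B)<0$ and $B\ge A-1$, then $\gamma$ decreases on $[B,A)$, and again $D$ crosses once.

We are left with $0<B<A-1$ and $\gamma(B)<0$, that is,
$$1<A-B<\frac{2B}{e^B-1}<2.$$
In particular $0<A<L<\infty$. By (1.3), $B<\rho_*$, and so
$$A<B\coth(B/2)<\rho_*\coth(\rho_*/2)=1+\rho_*.$$
Since $1<\rho_*<1.3$, we obtain
$$1<A<1+\rho_*<2.3,\qquad L>\max(A,2A-2),\qquad e^{x/2}<1+x\quad(0<x\le A).\tag{2.5}$$

*Step 2: a tail integral.* The function $D$ is now Lipschitz and decays exponentially. Put
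$$Q(t)=D'(t)+\tfrac12D(t)=\{\psi(t)+\psi'(t)\}e^{t/2}+\psi'(-t)e^{-t/2},\qquad W(z)=\int_z^\infty Q.$$
Here $\psi'=-1$ on $(-B,A)$ and $\psi'=0$ outside this interval. Thus $Q=0$ on $(A,\infty)$, and almost everywhere
$$Q(t)\le(A-1-t)e^{t/2}\qquad(|t|<A).\tag{2.6}$$
On $(-B,A)$ this is immediate. On $(-A,-B)$ it follows from $Q(t)=Le^{t/2}-e^{-t/2}$ and $L\le A-t$.

We claim that $W(z)<0$ for every $z<A$. For $0\le z<A$, (2.6) and (2.5) give
$$W(z)\le2e^{z/2}\{e^{(A-z)/2}-1-(A-z)\}<0.$$
For $t\ge0$, oddness of $D$ gives $W(-t)=D(t)+\frac12\int_t^\infty D$. Integration yields
$$\tfrac12W(-t)=\begin{cases}-Le^{-t/2},&t\ge A,\\ e^{A/2}-e^{t/2}-Le^{-t/2},&B\le t\le A,\\ e^{A/2}+e^{-B/2}-e^{t/2}-(A+1+t)e^{-t/2},&0\le t\le B.\end{cases}$$

The first line is negative. The second is at most $e^{A/2}-2\sqrt L$. By convexity and a check at the endpoints, $e^A<4A$ on $[1,2]$ and $e^A<8A-8$ on $[2,2.3]$. So the second line is negative by (2.5).

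For the third line, use $e^{-B/2}\le e^{-t/2}$ and $e^{A/2}<1+A$. It is then less than
$$-\{e^{t/2}+(3+t)e^{-t/2}-4\}-(3-A)(1-e^{-t/2}).$$
The expression in braces vanishes at zero and has derivative $e^{-t/2}(e^t-1-t)/2\ge0$. This proves the claim.

*Step 3: the bound on $\rho$.* Suppose $\rho\ge A-1$, and let $I(x)=\int_{\rho-x}^{\rho+x}Q$ for $x>0$. If $\rho+x\le A$, then $\rho-x>-A$, and (2.6) gives
$$I(x)\le\int_{\rho-x}^{\rho+x}(\rho-t)e^{t/2}\,dt<0.$$
If $\rho+x>A$, then $I(x)=W(\rho-x)\le0$, with strict inequality for large $x$. Using $\int Dg=0$ and integrating by parts,
$$\int tD(t)g(t)\,dt=\theta^2\int Qg=\theta^2\int_0^\infty I(x)\{-g'(\rho+x)\}\,dx<0.\tag{2.7}$$
This contradicts (2.4). Hence $\rho<A-1<\rho_*$.

*Step 4: the bound on $\theta$.* Suppose $\theta\ge6$. For $t\ge0$, let $U(t)=\int_t^\infty D=W(t)+W(-t)$, which is negative by Step 2. Then $\int_0^\infty D\omega=\int_0^\infty U\omega'$. The function $\omega$ is the product of $te^{-t^2/(2\theta^2)}$ and a positive increasing function. It therefore increases on $[0,A]$, and $\int_0^AU\omega'<0$.

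Let $V$ be a standard exponential variable. The same factorization and $e^{-x}\ge1-x$ give
$$\frac{E\omega(A+2V)}{\omega(A)}\ge E\left[\frac{A+2V}{A}\left\{1-\frac{2V(A+V)}{\theta^2}\right\}\right]=1+\frac2A\left(1-\frac{A^2+6A+12}{\theta^2}\right)>1.$$
Since $U(t)=-2Le^{-t/2}$ for $t\ge A$,
$$\int_A^\infty U\omega'=-2Le^{-A/2}\{E\omega(A+2V)-\omega(A)\}<0.$$
Thus $\int_0^\infty D\omega<0$, contrary to (2.4).

(b) As $\rho<\rho_*$, we can choose $B_0$ with $e^\rho-1-\rho<B_0<\rho$. Set
$$A=\rho+\frac{\rho+B_0}{e^\rho-1}>\rho+1.$$
Let $L=A+B$, where $B$ ranges over a nondegenerate closed interval in $(0,\rho)$ centered at $B_0$. Define $Q=D'+D/2$ as before. The functions $D$ and $Q$ are bounded uniformly in $B$. On a fixed neighborhood of $\rho$,
$$D(t)=(A-t)e^{t/2}-(A+B)e^{-t/2},\qquad Q(t)=(A-1-t)e^{t/2}.$$
Hence, as $\theta\to0$, uniformly in $B$,
$$\int Dg\to(B_0-B)e^{-\rho/2},\qquad\int Qg\to(A-1-\rho)e^{\rho/2}>0.$$
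For small $\theta$, the intermediate value theorem gives a $B$ with $\int Dg=0$. For this $B$, the first identity in (2.7) shows that $\int tD(t)g(t)dt>0$. □

To pass from the population to the sample, we need a stable form of (2.3). For $\varepsilon>0$ and $0\le L<\infty$, say that the sample has property $P(\varepsilon,L)$ if there are $A>0$, $\xi\in\mathbb R^n$ and $q\in[0,1]^n$ such that
$$q_i=1\ \text{ if }T_i+\xi_i+Lq_i<A,\qquad q_i=0\ \text{ if }T_i+\xi_i+Lq_i>A,\tag{2.8}$$
$$\|\xi\|\le\varepsilon\sqrt n,\qquad\sum_iy_iq_i=0,\qquad\sum_iq_i(T_i+\xi_i)\ge-\varepsilon\sqrt n\|q\|.\tag{2.9}$$
For $L>0$, (2.8) is equivalent to $q_i=\psi_{A,L}(T_i+\xi_i)/L$.

**Proposition 2.** *Let $\rho>0$. There is $\varepsilon=\varepsilon(\theta,\rho)>0$ such that, with probability tending to one, $P(\varepsilon,0)$ fails. If $(\theta,\rho)\notin\Omega$, then $\varepsilon$ can be chosen so that, with probability tending to one, $P(\varepsilon,L)$ fails for all $L\ge0$ simultaneously.*

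**Proof:** The law of $(Y,T)$ depends only on $(\theta,\rho)$. The empirical law of the pairs $(y_i,T_i)$ converges to it in quadratic Wasserstein distance, in probability. It suffices to find $\varepsilon$ such that the property fails for every finite sample within distance $\varepsilon$ of this law.

Suppose there is no such $\varepsilon$. Then there are samples within distance $1/k$ that have property $P(1/k,L_k)$, with thresholds $A_k$. In the first assertion all $L_k=0$. Let $(Y_k,S_k,q_k)$ be the value of $(y_i,T_i+\xi_i,q_i)$ at a uniformly chosen index of the $k$th sample. We can couple these variables so that $(Y_k,S_k)\to(Y,T)$ in mean square. Along a subsequence the convergence is also almost sure, $A_k\to A\in[0,\infty]$ and $L_k\to L\in[0,\infty]$.

Put $\tilde q_k=q_k\max\{1,L_k/(A_k+1)\}$. When $L_k>0$,
$$\tilde q_k=\frac{\min\{(A_k-S_k)_+,L_k\}}{\min(A_k+1,L_k)}.$$
In all cases $0\le\tilde q_k\le1+|S_k|$. Since $T$ has no atoms, $\tilde q_k$ converges almost surely to
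$$\tilde q=\begin{cases}1,&A=\infty,\\ \psi_{A,0}(T),&A<\infty,\ L=0,\\ \psi_{A,L}(T)/\min(A+1,L),&A<\infty,\ L>0.\end{cases}$$
By uniform integrability it also converges in mean square. The last two relations in (2.9) are homogeneous in $q$, so they give $E(Y\tilde q)=0$ and $E(T\tilde q)\ge0$.

The case $A=\infty$ is impossible because $EY\ne0$. Hence (2.3) holds. Proposition 1(a) now gives $A,L\in(0,\infty)$, so $L\ne0$ and $(\theta,\rho)\in\Omega$. This is a contradiction for each assertion. □

The following matrix bound is standard. Let $\|\cdot\|_F$ be the Frobenius norm. For a fixed $d\times d$ matrix $M$, with probability at least $1-2e^{-n}$,
$$\|\mathbf ZM\mathbf Z'-(\mathrm{tr}M)I_n\|\le C_1(\sqrt n\|M\|_F+n\|M\|),\tag{2.10}$$
where $C_1$ is absolute. It follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a standard normal vector $z$, a square matrix $N$ and an absolute $c_1>0$,
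$$\mathrm{pr}(|z'Nz-\mathrm{tr}N|>t)\le2\exp\{-c_1\min(t^2/\|N\|_F^2,\ t/\|N\|)\}.$$
Indeed, for unit vectors $a_1,a_2$, the quantity $a_1'\mathbf ZM\mathbf Z'a_2$ is such a form with $N=a_1a_2'\otimes M$. A union bound over the at most $9^{2n}$ pairs from a $1/4$-net of the sphere gives (2.10). Taking $M=I_d$ shows that $\|\mathbf Z\|^2\le C(n+d)$ with the same probability.

The next lemma removes the dependence on $d$ for vectors $w$ in the span of the inputs.

**Lemma 2.** *For every $n$ and every model there is a nonrandom $\tau\ge0$ such that, with probability at least $1-8e^{-n}$, all $p\in\mathbb R^n$ satisfy the following. If $w=\mathbf X'p$ and $v$ is as in (2.1), then*
$$\|\mathbf Zv-\tau p\|\le C\sqrt n\|v\|,\qquad\|w\|^2\ge\tau\|p\|^2-C\sqrt n\|v\|\|p\|.\tag{2.11}$$
*The constant $C$ is absolute.*

**Proof:** Let $k=Kn$, where $K$ is a large absolute integer. If $d\le k$, take $\tau=0$ and use $\|\mathbf Z\|\le C\sqrt n$.

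Let $d>k$. For fixed $\tilde{\mathbf X}$, both $u=\Sigma\tilde{\mathbf X}'p$ and $\|w\|^2=p'\tilde{\mathbf X}\Sigma\tilde{\mathbf X}'p$ are linear in $\Sigma$. After rescaling $\Sigma$ and $\tau$, we may assume that the $k$th largest eigenvalue of $\Sigma$ is one.

Let $S$ be obtained from $\Sigma$ by replacing the eigenvalues above one by one. Let $P$ be the orthogonal projection whose kernel is spanned by $S\nu$ and $S\Sigma^{-1}\nu$. Put
$$M=PS,\qquad N=PS\Sigma^{-1},\qquad\tau=\mathrm{tr}M,\qquad f=\|M\|_F.$$
Then $\|M\|,\|N\|\le1$ and $0\le\tau\le\mathrm{tr}S$. The matrix $I_d-N$ has rank at most $k+2$, and $f^2\ge\|S\|_F^2-2\ge k-2$. Since $N\nu=M\nu=0$,
$$Nv=Nu=M\tilde{\mathbf X}'p=M\mathbf Z'p.$$
We apply (2.10) four times.

First, with the matrix $M'M$ and $K$ large enough,
$$\|v\|^2\ge\|M\mathbf Z'p\|^2\ge\{f^2-C_1(\sqrt nf+n)\}\|p\|^2\ge f^2\|p\|^2/4.\tag{2.12}$$

Second, with the matrix $M$, we get $\|\mathbf ZNv-\tau p\|\le C\sqrt nf\|p\|$. By (2.12) this is at most $C\sqrt n\|v\|$.

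Third, with the matrix $(I_d-N)(I_d-N)'$, which has rank at most $k+2$ and norm at most four, we get $\|\mathbf Z(I_d-N)\|\le C\sqrt n$. The last two bounds prove the first inequality in (2.11).

Fourth, let $P_1$ be the orthogonal projection with kernel spanned by $S^{1/2}\nu$, and put $M_1=S^{1/2}P_1S^{1/2}$. Then $0\preceq M_1\preceq S\preceq\Sigma$ and $M_1\nu=0$. Also $\mathrm{tr}M_1\ge\tau-1$ and $\|M_1\|_F\le2f$. Hence
$$\|w\|^2\ge p'\mathbf ZM_1\mathbf Z'p\ge(\tau-C\sqrt nf)\|p\|^2,$$
and (2.12) gives the second inequality. □

We can now prove the main result.

**Theorem 1.** *Fix $\theta>0$ and $\rho\ne0$. There is $c=c(\theta,\rho)>0$ for which the following hold.*

*(a) For every sequence of models, with probability tending to one,*
$$\inf_{(w,b)\in\mathcal A_n}\Delta(w,b)\ge\frac{cn}{n+d_n}.$$

*(b) Suppose $(\theta,\rho)\notin\Omega$, as is the case when $|\rho|\ge\rho_*$ or $\theta\ge6$. For every sequence of models, with no restriction on $d_n$, with probability tending to one,*
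$$\inf_{(w,b)\in\mathcal S_n}\Delta(w,b)\ge c.$$

*(c) Suppose $(\theta,\rho)\in\Omega$, as is the case when $0<|\rho|<\rho_*$ and $\theta$ is small enough depending on $\rho$. For every sequence with $d_n/n\to\infty$, there are models of dimension $d_n$ and nonrandom $\lambda_n>0$ for which the solutions of (1.1) satisfy*
$$\Delta(\hat w,\hat b)=O_p\!\left(\frac n{d_n}+\frac1n\right).$$

**Proof:** Let $(w,b)\in\mathcal A_n$. The convex function $(t,\tilde b)\mapsto H_n(tw,\tilde b)$ is minimized over $[0,1]\times\mathbb R$ at $(1,b)$. Its subgradient conditions give $q\in[0,1]^n$ with
$$q_i=1\ \text{ if }y_i(w'x_i+b)<1,\qquad q_i=0\ \text{ if }y_i(w'x_i+b)>1,\tag{2.13}$$
$$\sum_iy_iq_i=0,\qquad\sum_iq_iy_i(w'x_i+b)\ge0.\tag{2.14}$$
If $(w,b)$ solves (1.1) with $\lambda>0$, the subgradient conditions of (1.1) give such a $q$ that also satisfies
$$w=\mathbf X'p,\qquad p_i=\frac{y_iq_i}{2n\lambda}.\tag{2.15}$$

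(a) Work on the event of Proposition 2, intersected with $\|\mathbf Z\|^2\le C(n+d)$. Let $(w,b)\in\mathcal A_n$ have $\Delta\le c_0$, so that $\alpha>0$. Put $A=1/\alpha$ and $\xi_i=y_i(\beta+v'z_i)/\alpha$. Then $y_i(w'x_i+b)=\alpha(T_i+\xi_i)$, and Lemma 1 gives
$$\|\xi\|^2\le C(n+d)\Delta.$$
If the right side were at most $\varepsilon^2n$, then (2.13) and (2.14) would give $P(\varepsilon,0)$. Thus $\Delta\ge\min[c_0,\ \varepsilon^2n/\{C(n+d)\}]$ throughout $\mathcal A_n$.

(b) Work on the events of Proposition 2 and Lemma 2, neither of which involves $\lambda$. Let $(w,b)\in\mathcal S_n$ have $\Delta\le c_0$. Put
$$A=\frac1\alpha,\qquad L=\frac\tau{2n\lambda\alpha},\qquad\xi_i=\frac{y_i\{\beta+(\mathbf Zv-\tau p)_i\}}\alpha.$$
Then $y_i(w'x_i+b)=\alpha(T_i+\xi_i+Lq_i)$, so (2.13) is (2.8). By (2.11) and Lemma 1, $\|\xi\|\le C\sqrt{n\Delta}$. By (2.14), (2.15) and (2.11),
$$\alpha\sum_iq_i(T_i+\xi_i+Lq_i)=2n\lambda\|w\|^2\ge\alpha L\|q\|^2-C\sqrt n\|v\|\|q\|.$$
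The terms in $L$ cancel, which leaves
$$\sum_iq_i(T_i+\xi_i)\ge-C\sqrt{n\Delta}\,\|q\|.$$
Hence $P(C\sqrt\Delta,L)$ holds, and Proposition 2 forces $C\sqrt\Delta>\varepsilon$.

(c) Choose $A,L\in(0,\infty)$ that satisfy (2.3). Put $m=d_n-1$, $\kappa=L/A$, and
$$\lambda_n=\frac{E\{T\psi_{A,L}(T)\}}{2\theta^2\kappa}+\frac1n>0,\qquad\sigma_n^2=\frac{2n\lambda_n\kappa}m.$$
Take $\delta=(\theta,0,\dots,0)'$ and $\Sigma=\mathrm{diag}(1,\sigma_n^2I_m)$. Let $\mathbf Z_2$ consist of the last $m$ columns of $\mathbf Z$. Write $(\hat\alpha,\hat\beta,\hat v)$ for the coordinates (2.1) of any solution, regarding $\hat v$ as a vector in $\mathbb R^m$. Then (2.14) and (2.15) give
$$\sum_iy_iq_i=0,\qquad2\lambda_n\theta^2\hat\alpha=\frac1n\sum_iq_iT_i,\qquad\hat v=\frac\kappa m\mathbf Z_2'(y_iq_i)_{i\le n}.\tag{2.16}$$
By (2.10), $\|\mathbf Z_2\mathbf Z_2'/m-I_n\|=O_p(\sqrt{n/m})$. Since $\|q\|^2\le n$, it follows that $\|\hat v\|^2=O_p(n/m)$ and
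$$y_i(\mathbf Z_2\hat v)_i=\kappa q_i+\zeta_i,\qquad\|\zeta\|/\sqrt n=O_p(\sqrt{n/m}).$$

Let $\ell$ be a convex function with $-\ell'(t)=\min\{(1-t)_+/\kappa,1\}$. Condition (2.13) says that $q_i=-\ell'(\hat\alpha T_i+\hat\beta y_i+\zeta_i)$. Consider the convex function
$$F_n(\alpha,\beta)=\frac1n\sum_i\ell(\alpha T_i+\beta y_i)+\lambda_n\theta^2\alpha^2.$$
As $\ell'$ is Lipschitz, (2.16) and the Cauchy–Schwarz inequality give $\|\nabla F_n(\hat\alpha,\hat\beta)\|=O_p(\sqrt{n/m})$. Also $-\ell'(T/A)=\psi_{A,L}(T)/L$. So (2.3) and the choice of $\lambda_n$ give $\|\nabla F_n(1/A,0)\|=O_p(n^{-1/2})$.

Fix a nondegenerate compact interval $\mathcal I\subset(A-L,A)$. There is a ball of fixed radius $r_0>0$ around $(1/A,0)$ on which $\alpha T_i+\beta y_i\in(1-\kappa,1)$ whenever $T_i\in\mathcal I$. On this ball the corresponding terms of $F_n$ have Hessian
$$\frac1{n\kappa}\sum_{T_i\in\mathcal I}(\Lambda_i,1)'(\Lambda_i,1),$$
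which converges in probability to a positive definite matrix. Thus, with probability tending to one, $F_n$ is strongly convex on the ball with a fixed modulus $c>0$.

Let $\hat r$ be the distance from $(\hat\alpha,\hat\beta)$ to $(1/A,0)$. Convexity along the segment joining these points gives
$$c\min(\hat r,r_0)\le\|\nabla F_n(\hat\alpha,\hat\beta)-\nabla F_n(1/A,0)\|.$$
Hence $\hat r^2=O_p(n/m+1/n)$, and Lemma 1 completes the proof. □

Parts (a)–(c) together give the equivalence stated in Section 1. In the models of part (c) with $d_n=O(n^2)$, the excess error has exact order $n/d_n$. So the order in part (a) cannot be improved in general.

When $d_n=o(n)$, the smallest limiting error can be computed. Let $\rho>0$ and $r=\phi/\Phi$. The function $r$ is strictly decreasing and strictly convex on $\mathbb R$ (Sampford, 1953). For $z\in\mathbb R$, put
$$z_-=\Phi^{-1}\{e^{-\rho}\Phi(z)\}<z,\qquad s(z)=\frac{z-z_-}2,\qquad G(z)=r(z)+r(z_-).$$
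Since $dz_-/dz=r(z)/r(z_-)\in(0,1)$, the function $s$ is strictly increasing, and $G$ decreases strictly from $\infty$ to the value $\theta_c$ in (1.2). Define
$$s_0=\begin{cases}s\{G^{-1}(\theta)\},&\theta>\theta_c,\\ \infty,&\theta\le\theta_c.\end{cases}$$
For $\rho=0$, set $s_0=0$.

**Theorem 2.** *Let $\rho\ge0$ and $d_n=o(n)$. For every sequence of models, both $\inf_{\mathcal A_n}R$ and $\inf_{\mathcal S_n}R$ converge in probability to*
$$R_0=\pi_1\Phi(-\theta/2-s_0)+\pi_0\Phi(-\theta/2+s_0).$$
*If $\rho=0$, then $R_0=R_B$. If $\rho>0$, then $s_0>\rho/\theta$ and $R_0>R_B$.*

**Proof:** The equality $R_0=R_B$ for $\rho=0$ is immediate. If $\rho>0$ and $G(z)=\theta$, strict convexity of $r$ gives
$$\rho=\int_{z_-}^zr(t)\,dt<\frac{z-z_-}2\{r(z)+r(z_-)\}=s_0\theta.\tag{2.17}$$
Thus $s_0>\rho/\theta$, which also holds when $s_0=\infty$. By (2.2), $R_B<R_0\le\pi_0$.

We use two standard uniform laws of large numbers; see Vershynin (2018, Chapters 6 and 8).

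- The events that $Y=y$ and $X$ lies in an open or closed half-space form a class of VC dimension $O(d)$. The expected largest difference between their frequencies and probabilities is $O(\sqrt{d/n})$.
- By symmetrization and contraction, the same bound holds for the averages of $\{a-Y(u'\tilde X+b)\}_+$ over any fixed bounded range of $(a,\|u\|,b)$.

*Lower bound.* Only $\rho>0$ needs proof. By a diagonal argument, it suffices to consider a sequence of samples along which all these uniform differences tend to zero. Suppose that, along a subsequence, $(w_n,b_n)\in\mathcal A_n$ and $\lim R(w_n,b_n)<R_0$. As $R_0\le\pi_0\le\pi_1$, eventually $u_n\ne0$ and $b_n/\|u_n\|$ is bounded. Along a further subsequence,
$$\frac{\theta\nu'u_n}{\|u_n\|}\to t\le\theta,\qquad\frac{b_n}{\|u_n\|}\to s\in\mathbb R,\qquad a_n=\frac1{\|u_n\|}\to a\in[0,\infty].$$
By (2.13), the equality in (2.14) and the first uniform law,
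$$\pi_1\Phi(a-t/2-s)=\pi_0\Phi(a-t/2+s).$$
So $a<\infty$. With $z=a-t/2+s$, we have $z_-=a-t/2-s$ and $s=s(z)$.

Put $m_i=a_ny_i(w_n'x_i+b_n)$. The inequality in (2.14) and both uniform laws give
$$0\le\frac1n\sum_iq_im_i=\frac{a_n}n\sum_iq_i-\frac1n\sum_i(a_n-m_i)_+\longrightarrow\pi_0\Phi(z)\{t-G(z)\}.$$
Here the limit is obtained by simplifying
$$\pi_1\{(t/2+s)\Phi(z_-)-\phi(z_-)\}+\pi_0\{(t/2-s)\Phi(z)-\phi(z)\}.$$
Hence $G(z)\le\theta$, so $\theta>\theta_c$ and $s\ge s_0>\rho/\theta$. By (2.2), the limiting error is $\Psi(t,s)\ge\Psi(\theta,s)\ge R_0$, a contradiction.

*Upper bound.* Let $\lambda_n$ be the smallest eigenvalue of $\Sigma$ divided by $n$, so that $\lambda_n\|w\|^2\le\|u\|^2/n$. By (2.1), the population hinge risk is a continuous function of $(\alpha,\beta,\|v\|)$ that does not depend on $n$. By Jensen's inequality, replacing $v\ne0$ by zero strictly reduces it. For $v=0$ it has a unique minimizer (Jeon, 2013, Proposition 3 and Remark 1). This minimizer is $(u,b)=(0,1)$ if $\rho>0$ and $\theta\le\theta_c$, and has $\alpha>0$ otherwise.

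In the first case its error is $\pi_0=R_0$. In the second case it satisfies the population version of (2.14) with equality in both relations. The calculation above, with $t=\theta$, gives $s=s_0$, so its error is again $R_0$.

On any sphere of fixed radius around this minimizer in the $(u,b)$ coordinates, the population hinge risk exceeds its minimum by at least a positive constant independent of $n$. The second uniform law and convexity show that the solutions of (1.1) lie inside the sphere with probability tending to one. Their errors therefore converge in probability to $R_0$. Since $\mathcal S_n\subset\mathcal A_n$, both infima have this limit. □

**Remark 2.** For $d=1$, either Theorem 1(a) or Theorem 2 proves the conjecture of Jeon (2013). Inequality (2.17) also gives the direction of the error: the limiting SVM assigns too large a region to the majority class. For $d=o(n)$, no penalty covered by $\mathcal A_n$ improves on the limit obtained with a vanishing penalty.

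## 3. Discussion

With unequal priors, the linear SVM is inconsistent in Gaussian classes whenever $d=O(n)$, whatever the covariance and the tuning. When $d/n\to\infty$, uninformative features can smooth the hinge loss while adding negligible noise to new predictions. This smoothing can be tuned to remove the bias of the boundary exactly when $(\theta,\rho)\in\Omega$, and never when the prior ratio is at least $e^{\rho_*}$.

Theorem 1(c) is an existence statement that establishes the sharpness of the two thresholds. Its covariance and tuning parameter depend on $(\theta,\rho)$, so it is not a practical correction. Theorem 1(b) uses the quadratic penalty with $\lambda>0$, whereas Theorems 1(a) and 2 cover all of $\mathcal A_n$. Whether the same imbalance threshold holds for the lasso penalty when $d/n\to\infty$ is left open, as is a simpler description of the boundary of $\Omega$.
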